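# Sharp Rates of Information Balance for Contextual-Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

With two arms, the Contextual-Gap algorithm explores by pulling the arm whose confidence interval is wider at the current context. We ask whether this rule gives each arm its share of the information in every direction. Suppose that the conditional second moment of each context is at least $\mu I$, and that the algorithm first alternates between the arms for $t_0$ rounds. We show that the variance of the estimated reward gap at time $T$ exceeds that of an even split by the worst-case factor
$$\Theta\Big(1+\frac{1}{\mu\log^2(T/t_0)}\Big)$$
whenever $\log(T/t_0)\ge\log^2(1/\mu)$. Balance is therefore guaranteed only after $t_0\exp(\Theta(\mu^{-1/2}))$ rounds. The simple regret bound stated for the algorithm can fail before that time, and we prove it afterwards. Nearly the same slow rate holds without a burn-in. Replacing alternation by coin flips makes the rule balanced forever, whatever contexts follow.

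## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, selects an arm, and observes the reward of that arm. Deshmukh et al. (2018), cited below as [DS], study the version in which a cost-free exploration phase is followed by decisions without feedback. They seek small simple regret at each individual context, and they allow the contexts to be dependent. Their algorithm, Contextual-Gap, descends from UGapEb (Gabillon et al., 2012). It finds two candidate arms and pulls the more uncertain one.

When there are only two arms, both are always candidates. Exploration then ignores the rewards and becomes a deterministic rule for dividing a stream of vectors in two. We determine how even that division is.

The analysis in [DS, Lemma 5.2] applies an eigenvalue bound for the whole stream to the contexts received by one arm. This step is unjustified, because the arm is chosen after the context is seen. Analyses of reward-greedy policies handle the same selection effect through stronger diversity assumptions (Kannan et al., 2018; Bastani et al., 2021). Later simple regret guarantees, such as those of Zanette et al. (2021) and Li et al. (2022), concern other algorithms and average over i.i.d. contexts.

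The closest earlier work is in sequential design. The wider-arm rule is deterministic D-optimal allocation, in the tradition of Atkinson (1982). Convergence theorems for rules of this kind assume i.i.d. covariates (Baldi Antognini and Zagoraiou, 2015; Metelkina and Pronzato, 2017; Pronzato and Wang, 2020). Recent work on greedy balancing uses a fixed Euclidean or Frobenius norm (Czerwiński et al., 2026; Kızıldağ and Li, 2026), whereas the norm here changes with the data. We know of no earlier valid worst-case rate for this rule.

Our contributions are these. 1. We find a monotone potential, which gives a tight $\Theta(d)$ loss factor for arbitrary contexts in $\mathbb R^d$. 2. Under the assumptions of [DS], we prove matching upper and lower bounds on the loss factor. 3. We extend them, up to a factor $\log^{3/2}(1/\mu)$, to the rule without a burn-in. 4. We disprove [DS, Theorem 5.3] and give two corrected versions for two arms.

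Section 2 motivates the question, and Sections 3 and 4 set it up. Section 5 states the results, Section 6 discusses them, and Section 7 concludes. The proofs are in the appendices.

## 2 Motivation

The application in [DS] is to choose a magnetometer using spacecraft telemetry. Telemetry drifts and has periodic components, so two sensors used in alternation need not see the same operating conditions. Likewise, two treatments in a clinical trial may be tried on a changing population.

One would expect the wider-arm rule to correct such differences, since it always helps the less informed arm. However, it compares the arms along a whole context vector. An arm that is slightly behind in many coordinates can keep winning contexts that also carry information about one further coordinate. The other arm then learns little about that coordinate, and a later decision may depend on it.

## 3 Formal Setting

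In [DS] the kernel features lie in a subspace of finite dimension. We identify each context with its feature vector $x_t\in\mathbb R^d$. There are two arms, and $b$ denotes the arm other than $a$.

Pulling arm $a_t$ yields $r_t=f_{a_t}(x_t)+\zeta_t$, where $f_a(x)=\theta_a^Tx$, $\|\theta_a\|\le S$, and $\zeta_t$ is conditionally $\rho$-sub-Gaussian. After $T$ rounds the learner fixes a policy $\Omega$. Its simple regret at $x$ is $R(x)=\max_af_a(x)-f_{\Omega(x)}(x)$.

Write $\|x\|_Y^2=x^TYx$ and
$$V_{a,t}=\lambda I+\sum_{n\le t:\,a_n=a}x_nx_n^T,\qquad V_t=V_{1,t}+V_{2,t},\qquad M_t=V_t^{-1/2}(V_{1,t}-V_{2,t})V_t^{-1/2}.$$

### 3.1 Problem Statement

The variance proxy of the estimated gap at $x$ is $x^T(V_{1,t}^{-1}+V_{2,t}^{-1})x$. An exactly even split would give $4x^TV_t^{-1}x$. Since
$$V_{1,t}^{-1}+V_{2,t}^{-1}=4V_t^{-1/2}(I-M_t^2)^{-1}V_t^{-1/2},\tag{1}$$
no split does better. We define the *loss factor*
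$$\kappa_t=\max_{x\ne0}\frac{x^T(V_{1,t}^{-1}+V_{2,t}^{-1})x}{4x^TV_t^{-1}x}=\frac1{1-\|M_t\|^2}.$$
The problem is to find how large $\kappa_T$ can be under Contextual-Gap.

## 4 Algorithm

### 4.1 Estimating Expected Rewards

Let $\hat f_{a,t}$ be the ridge estimate after $t$ rounds. Its confidence width is $s_{a,t}(x)=2\alpha\|x\|_{V_{a,t}^{-1}}$, where $\alpha=C_1\beta+C_2$ and
$$C_1=\rho\sqrt2,\qquad C_2=\rho\sqrt{d\log(1+T/(\lambda d))}+\sqrt\lambda S.$$

**Theorem 4.1** (Durand et al., 2018; see [DS, Theorem 4.1]). *For each arm and each $\beta>0$, with probability at least $1-e^{-\beta^2}$, we have $|f_a(x)-\hat f_{a,t}(x)|\le s_{a,t}(x)/2$ for all $x$ and all $t\le T$.*

### 4.2 Contextual-Gap with Two Arms

1. **Burn-in.** Alternate between the arms for $t_0=2N$ rounds.
2. **Exploration.** For $t_0<t\le T$, pull the arm maximizing $x_t^TV_{a,t-1}^{-1}x_t$. Ties go to arm 1.
3. **Exploitation.** Let $B_{a,t}=\hat f_{b,t}-\hat f_{a,t}+(s_{1,t}+s_{2,t})/2$. Given $x$, minimize $B_{a,t}(x)$ over $a$ and $t_0\le t<T$, and select the minimizing arm.

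The theory in [DS] uses a large $N$, and the experiments use $N=1$. When $N=1$, even the first two pulls are of a widest arm, so there is effectively no burn-in.

### 4.3 Comparison with an Even Split

Take $N=\lambda=1$ and start with two zero contexts. For each $i<d$, present
$$e_i,\qquad \tfrac12e_i+\tfrac14e_d,\qquad \tfrac12e_i-\tfrac14e_d.$$
The first is a tie and goes to arm 1. At each of the other two, $x^TV_1^{-1}x=3/16$, while Cauchy–Schwarz gives $x^TV_2^{-1}x\ge x_i^2/(V_2)_{ii}\ge1/5$. Both go to arm 2, and their cross terms cancel.

The final matrices are diagonal, with last entries $1$ and $1+(d-1)/8$. Hence $\kappa_T\ge d/32$.

## 5 Learning Theoretic Analysis

We use the assumptions of [DS], writing $\mu$ for their $\lambda_x$.

**A I.** $\|x_t\|\le1$ for all $t$.

**A II.** $\mathbb E[x_tx_t^T\mid x_1,\dots,x_{t-1}]\succeq\mu I$ for all $t$.

Together these imply $d\le1/\mu$. Throughout, $0<\lambda\le1$, $0<\mu\le1/3$ and $0<\delta<1$. We put
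$$\ell=\log(1/\mu),\qquad L=\log(T/t_0),$$
and $c,C$ denote positive universal constants. We require
$$t_0\ge512\,\mu^{-2}\log\big(128/(\mu^2\delta)\big).\tag2$$
This is the burn-in of [DS] with a dimension factor removed from the logarithm.

Our potential is $\Phi_t=\Psi_t+\Theta_t$, where
$$\Psi_t=\operatorname{tr}(V_{1,t}^{-1}V_{2,t}+V_{2,t}^{-1}V_{1,t})-2d,\qquad \Theta_t=\operatorname{tr}(V_{1,t}^{-1}+V_{2,t}^{-1}).$$
The first term is a multiple of the Jeffreys divergence between two centered Gaussians. The second is an inverse-trace barrier, as in Batson et al. (2012).

**Lemma 5.1** (Monotone potential). *Under A I, $\kappa_t\le1+\Phi_t/4$, and pulling a widest arm never increases $\Phi_t$. In particular, if $N=1$, then $\kappa_t\le1+d/(2\lambda)$ for every context sequence and every $t$.*

For $\lambda=1$, Section 4.3 shows that this order is tight. The next two theorems determine how much A II improves it.

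**Theorem 5.2** (Upper bound). *Assume A I and A II, and let $t_0=2N$ satisfy (2). With probability at least $1-\delta$, for all $T>t_0$,*
$$\kappa_T\le1+\frac C{\mu L^2}\Big(1+\frac{\ell^4}{L^2}\Big).$$

**Theorem 5.3** (Lower bound). *Let $t_0=2N$ satisfy (2), and let $T$ satisfy $\ell^2\le L\le c/\sqrt\mu$. There are a dimension $d$ and a context process, independent of the reward noise and satisfying A I and A II, such that with probability at least $1-\delta$,*
$$\kappa_{t_0}\le1+\frac1L\qquad\text{and}\qquad\kappa_T\ge\frac c{\mu L^2}.$$

Since $\kappa_T\ge1$, the worst case is $\Theta(1+1/(\mu L^2))$ for every $L\ge\ell^2$. In Theorem 5.3 the arms leave the burn-in almost perfectly balanced, and the large loss arises under the wider-arm rule. Lengthening the burn-in does not remove it. Dropping the burn-in does not remove it either.

**Theorem 5.4** (No burn-in). *Let $N=\lambda=1$.*

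*(a) Under A I and A II, the conclusion of Theorem 5.2 holds for any integer $t_0$ satisfying (2).*

*(b) If $\log T\ge2\ell^2$, some process satisfying A I and A II has $\kappa_T\ge c/(\mu\ell^{3/2}\log^2T)$ with probability at least $1/2$.*

A randomized burn-in does remove the loss.

**Theorem 5.5** (Coin-flip burn-in). *Assume A I and (2). Suppose that the first $t_0$ contexts satisfy A II and are assigned by fair coins independent of them. With probability at least $1-\delta$, for every continuation of the contexts in the unit ball and every $T\ge t_0$,*
$$\kappa_T\le1+\frac{8d\log(4/\delta)}{\mu t_0}\le\frac{65}{64}.$$

We turn to simple regret. On a context space $\mathcal X$ in the unit ball, define
$$\Delta(x)=|f_1(x)-f_2(x)|,\qquad H=\inf_{x\in\mathcal X}\max\{(\Delta(x)+\epsilon)/2,\ \epsilon\}.$$
For two arms, [DS, Theorem 5.3] chooses $\beta>0$ so that
$$\alpha^2=H^2\big(\mu(T-N)+4\lambda\big)/32.\tag3$$
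It asserts that, for $t>T$,
$$\mathbb P(R(x_t)\ge\epsilon\mid x_t)\le2(T-t_0)e^{-\beta^2}+2\delta.\tag4$$

**Corollary 5.6** (Simple regret).

*(a) Assertion (4) is false in general, even with a linear kernel and Gaussian noise. No change to the exploitation rule repairs it.*

*(b) Assume A I, A II, (2) and (3), with $\beta>0$ and $T>t_0$. Suppose that $T\ge t_0e^{C/\sqrt\mu}$, or that the burn-in uses coin flips as in Theorem 5.5. Then, with probability at least $1-2e^{-\beta^2}-\delta$, we have $R(x)<\epsilon$ simultaneously for all $x\in\mathcal X$.*

## 6 Discussion

The following informal picture explains the rate. Regard $\Psi$ as a stock of imbalance. Imbalance left in a fixed direction is diluted as contexts accumulate. In a suitably rotating plane, however, a relative imbalance of order $L^{-1/2}$ survives while time grows by a factor $e^L$.

The contexts in such a plane have a second moment with eigenvalue ratio about $L$. So A II leaves room for about $1/(\mu L)$ planes, each contributing about $1/L$ to $\Psi$. Shortly before time $T$, the total stock $1/(\mu L^2)$ can be transferred to a single coordinate.

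The upper bound shows that this trade-off cannot be avoided. Imbalance in weakly observed directions is dissipated by A II. Keeping it in strongly observed directions requires moving it, which also dissipates it.

The lower bounds concern this rule, not all algorithms, and their context processes are adversarial and depend on $T$. The constants have not been optimized, and we make no claim about typical data.

## 7 Conclusion

Under the assumptions of [DS], two-armed Contextual-Gap is guaranteed to be balanced after $t_0\exp(\Theta(\mu^{-1/2}))$ rounds, and not sooner. A randomized burn-in removes this delay. Two matters remain open: the factor $\ell^{3/2}$ in Theorem 5.4, and the case of three or more arms, where the rewards affect the allocation.

## A Preliminary Lemmas

**Lemma A.1** (Special case of Tropp, 2011, Theorem 1.2). *Let $y_1,\dots,y_n\in\mathbb R^d$ be adapted, with $\|y_i\|^2\le R$ and $\Gamma=\sum_i\mathbb E_{i-1}y_iy_i^T\preceq I$ almost surely. For $0<\eta\le1$,*
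$$\mathbb P\Big(\Big\|\sum_iy_iy_i^T-\Gamma\Big\|\ge\eta\Big)\le2d\,e^{-\eta^2/(3R)}.$$

Here both the increments and the predictable quadratic variation have norm at most $R$.

The next lemma is a case of the rank bound of Barvinok (1995) and Pataki (1998).

**Lemma A.2.** *Let $X\succeq0$ and let $Z$ be symmetric. There is a finitely supported random vector $x$ with $\mathbb Exx^T=X$ that always satisfies $\|x\|^2=\operatorname{tr}X$ and $x^TZx=\operatorname{tr}(ZX)$.*

*Proof.* The set $\{Y\succeq0:\operatorname{tr}Y=\operatorname{tr}X,\ \operatorname{tr}ZY=\operatorname{tr}ZX\}$ is compact and convex. If a member has rank at least two, the symmetric matrices supported on its range form a space of dimension at least three. Some nonzero one is orthogonal to both $I$ and $Z$, so that member is not extreme. Now write $X$ as a finite convex combination of extreme points. ∎

## B Monotonicity of the Potential

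For round $t$, define
$$u_t=V_{t-1}^{-1/2}x_t,\qquad z_t=\|M_{t-1}u_t\|,\qquad p_t=\|(V_{a_t,t-1}^{-1}-2V_{t-1}^{-1})x_t\|_{V_{t-1}}^2.$$

### B.1 Proof of Lemma 5.1

Let $\xi_i$ be the eigenvalues of $M$. By (1),
$$\Psi=\sum_i\frac{4\xi_i^2}{1-\xi_i^2}\ge4(\kappa-1).\tag5$$

By symmetry, suppose that $x$ goes to arm 1, so that $\gamma:=x^TV_1^{-1}x\ge\gamma':=x^TV_2^{-1}x$. Put
$$q=\|(V_1^{-1}-V_2^{-1})x\|_{V_2}^2=\|V_1^{-1}x\|_{V_2}^2-2\gamma+\gamma'.$$
The Sherman–Morrison formula and $\|x\|\le1$ give
$$\Psi_t-\Psi_{t-1}=\gamma'-\frac{q+2\gamma-\gamma'}{1+\gamma}\le\frac{\gamma^2-q}{1+\gamma},\qquad
\Theta_t-\Theta_{t-1}=-\frac{\|V_1^{-1}x\|^2}{1+\gamma}\le-\frac{\gamma^2}{1+\gamma}.$$
Thus $\Phi$ falls by at least $q/(1+\gamma)$. Finally, $\Phi_0=2d/\lambda$. ∎

We record a refinement. In terms of $M$,
$$q=u^T\frac{8M^2}{(I+M)^2(I-M)}u\ \ge\ u^T\frac{4M^2}{(I+M)^2}u=p_t\ \ge\ z_t^2 .$$
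Also $\|u_t\|^2\le\gamma$. Hence, once both design matrices dominate $I$,
$$z_t^2\le p_t\le2(\Phi_{t-1}-\Phi_t),\qquad\|u_t\|^6\le2(\Theta_{t-1}-\Theta_t).\tag6$$

### B.2 Proof of Theorem 5.5

By Lemma A.1 and (2), $V_{t_0}\succeq\frac34\mu t_0I$ with probability at least $1-\delta/2$. Condition on such contexts, and put $y_t=V_{t_0}^{-1/2}x_t$. Then $M_{t_0}=\sum_t\pm y_ty_t^T$ with independent signs, and
$$\mathbb E\|M_{t_0}\|_F^2=\sum_t\|y_t\|^4\le v:=\frac{4d}{3\mu t_0}.$$
Changing one sign changes $\|M_{t_0}\|_F$ by at most $2\|y_t\|^2$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$\|M_{t_0}\|_F^2\le v\big(1+\sqrt{2\log(2/\delta)}\big)^2\le4v\log(4/\delta)\le1/96.$$
Equations (5) and (1) now give $\Psi_{t_0}\le17v\log(4/\delta)$ and $\Theta_{t_0}\le5v$. Apply Lemma 5.1. ∎

## C Upper Bound on the Loss Factor

### C.1 A High Probability Event

Put $Q_t=V_t^{-1/2}M_t^2V_t^{-1/2}$. Condition (2) implies
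$$\log(4t_0^2/\delta)\le\mu^2t_0.\tag7$$

**Lemma C.1.** *The event $\mathcal E$ on which the following hold has probability at least $1-\delta$:*

1. *$V_{a,t_0}\succeq\frac34\mu NI$ for both arms.*
2. *$V_t\succeq(2\lambda+\frac34\mu t)I$ for all $t\ge t_0$.*
3. *$\frac\mu2\sum_{t\ge r}\operatorname{tr}Q_t\le\sum_{t>r}z_t^2+\sqrt{t_0/r}$ for all $r\ge t_0$.*

*Proof.* Apply Lemma A.1 with $\eta=\mu/4$, dividing the contexts by the square root of their number. Items 1 and 2 fail with total probability at most
$$4de^{-\mu^2t_0/96}+2d(1+48/\mu^2)e^{-\mu^2t_0/48}\le\delta/2.$$

Fix $r$ and put $v=\|V_r^{-1}\|$. For $t>r$ we have $0\le z_t^2\le v$ and $\mathbb E_{t-1}z_t^2\ge\mu\operatorname{tr}Q_{t-1}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\Big(v^{-1}\sum_{r<t\le n}\big(\tfrac\mu2\operatorname{tr}Q_{t-1}-z_t^2\big)\Big)$$
is a supermartingale in $n$. By Ville's inequality, the sum never exceeds $v\log(4r^2/\delta)$, except with probability $\delta/(4r^2)$. By item 2 and (7), this threshold is at most $\sqrt{t_0/r}$. Take a union bound over $r$. ∎

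On $\mathcal E$, inequality (6) applies after time $t_0$, and $\Phi_{t_0}\le\frac8{3\mu}(1+2d/N)\le3/\mu$. By Lemma 5.1 and (1), for all $t\ge t_0$,
$$\Phi_t\le\frac3\mu,\qquad V_{1,t}^{-1}+V_{2,t}^{-1}\preceq\frac{10}{\mu^2t}I,\qquad\Theta_t\le\frac{t_0}{\mu t},\qquad\operatorname{tr}V_t\le2t.\tag8$$

### C.2 Lemmas over the Event $\mathcal E$

The first lemma handles eigenvalues of $M_t$ near $\pm1$.

**Lemma C.2.** *Let $\Lambda=\lceil20/\mu^2\rceil$. For $t\ge t_0$,*
$$\Psi_t\le18\operatorname{tr}M_t^2+8(\Phi_t-\Phi_{\Lambda t}).$$

*Proof.* Let $P$ be the spectral projection of $M_t$ onto the eigenvalues with $4/(1-\xi^2)>18$. Let $j$ be its rank, and let $\Sigma\ge18j$ be the sum of $4/(1-\xi^2)$ over these eigenvalues. Put $Y=V_t^{1/2}PV_t^{1/2}$.

The quantity $\operatorname{tr}Y(V_{1,n}^{-1}+V_{2,n}^{-1})$ equals $\Sigma$ at $n=t$. By (8), it is at most $\operatorname{tr}YV_t^{-1}=j$ at $n=\Lambda t$. Since $Y\preceq V_{n-1}$ for $n>t$, its decrease in round $n$ is
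$$\frac{\|V_a^{-1}x\|_Y^2}{1+x^TV_a^{-1}x}\le\frac{8\|V^{-1}x\|_Y^2}{1+x^TV^{-1}x}+2p_n .$$
The first term on the right is eight times the decrease of $\operatorname{tr}YV^{-1}$, so these terms sum to at most $8j$. By (6),
$$\Sigma\le9j+4(\Phi_t-\Phi_{\Lambda t}),$$
and hence $\Sigma\le8(\Phi_t-\Phi_{\Lambda t})$. The remaining eigenvalues contribute at most $18\operatorname{tr}M_t^2$ to (5). ∎

The second lemma bounds how quickly imbalance can enter well observed directions.

**Lemma C.3.** *Let $g_t=\operatorname{tr}(M_t^2V_t^{1/2})$. Then*
$$g_t-g_{t-1}\le2z_t+\|u_t\|^3,\qquad\operatorname{tr}M_t^2\le g_t^{2/3}(\operatorname{tr}Q_t)^{1/3}.$$

*Proof.* Put $D=V_1-V_2$ and $Z=DV^{-1}D$, so that $g=\operatorname{tr}(ZV^{-1/2})$. By symmetry, suppose that $x$ goes to arm 1, and let $y=DV^{-1}x$. From $Z=V-4V_2+4V_2V^{-1}V_2$ we get
$$Z_t-Z_{t-1}=xx^T-\frac{(x-y)(x-y)^T}{1+\|u\|^2}.$$
We have $Z_t\succeq0$, $V_t^{-1/2}\preceq V_{t-1}^{-1/2}$ and $V^{-1/2}y=Mu$. Therefore
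$$g_t-g_{t-1}\le\operatorname{tr}\big((Z_t-Z_{t-1})V_{t-1}^{-1/2}\big)\le\|u\|^2x^Tu+2|x^TMu|\le\|u\|^3+2z_t.$$

For the second claim, use an eigenbasis of $V_t$ with eigenvalues $v_i$. Apply Hölder's inequality with weights $(M_t^2)_{ii}$ to the identity $1=(v_i^{1/2})^{2/3}(v_i^{-1})^{1/3}$. ∎

### C.3 Proof of Theorems 5.2 and 5.4(a)

Work on $\mathcal E$. For an integer $k\ge1$, put
$$r=2^kt_0,\qquad G(k)=1+\mu k^2\Phi_r,\qquad\Xi=\frac{G(k)}{\mu k^2}.$$
Then $\Phi_r\le\Xi$ and $2^{-k/2}/\mu\le C\Xi$. Below, sums over $t$ range over $4^kt_0<t\le8^kt_0$, so that $k/2\le\sum_t1/t\le k$.

By Lemma C.1 and (6),
$$\sum_t\operatorname{tr}Q_t\le\frac2\mu\big(2\Phi_r+2^{-k/2}\big)\le\frac{C\Xi}\mu.$$

Let $c_n=2z_n+\|u_n\|^3$ for $n>r$, and let $c_n=0$ otherwise. By (6), $\sum_nc_n^2\le20\Phi_r$. Lemma C.3 gives $g_t\le g_r+\sum_{n\le t}c_n$, and (8) gives $g_r^2\le2dr$. Hardy's inequality, $\sum_{t\ge1}(t^{-1}\sum_{n\le t}c_n)^2\le4\sum_nc_n^2$, then yields
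$$\sum_t(g_t/t)^2\le4d\,2^{-k}+160\Phi_r\le C\Xi.$$
By Lemma C.3 and Hölder's inequality,
$$\sum_t\frac{\operatorname{tr}M_t^2}t\le\Big(\sum_t\frac{g_t^2}{t^2}\Big)^{1/3}\Big(\sum_t\operatorname{tr}Q_t\Big)^{1/3}\Big(\sum_t\frac1t\Big)^{1/3}\le\frac{C\,G(k)^{2/3}}{\mu k}.$$

In $\sum_t(\Phi_t-\Phi_{\Lambda t})/t$, each one-round decrease of $\Phi$ has total weight at most $1+\log\Lambda\le C\ell$. Monotonicity, Lemma C.2 and (8) therefore give
$$\frac k2\,\Phi_{8^kt_0}\le\sum_t\frac{\Psi_t+\Theta_t}t\le\frac{C\,G(k)^{2/3}}{\mu k}+C\ell\,\Xi+\frac{k4^{-k}}\mu.$$
Multiplying by $18\mu k$, we obtain
$$G(3k)\le C\,G(k)^{2/3}+\frac{C\ell}k\,G(k).$$

Let $k_0=\lceil C'\ell\rceil$ with $C'$ large. For $k\ge k_0$ the last inequality implies $G(3k)\le G(k)/9+C$. By (8), $G(k_0)\le4k_0^2$. Iteration gives
$$G(k)\le4k_0^4/k^2+C\qquad\text{for }k=3^ik_0.$$
If $T\ge2^{k_0}t_0$, take the largest such $k$ with $2^kt_0\le T$. Then $k\ge L/3$, and Lemma 5.1 gives the theorem. For smaller $T$ we have $L\le C\ell$, and the bound $\Phi_T\le3/\mu$ suffices.

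Item 1 of Lemma C.1 was used only to obtain $V_{a,t_0}\succeq I$ and $\Phi_{t_0}\le3/\mu$. When $N=\lambda=1$, both hold deterministically. This proves Theorem 5.4(a). ∎

## D Lower Bound on the Loss Factor

We first prescribe paths for the two design matrices, and then construct contexts that make the algorithm follow them. Assume that $L\ge\ell^2$, and let $m$ be an integer with
$$96L\le m\le\frac1{3600\mu L}.\tag9$$
Put $K=m/(96L)$ and $w=t_0/(200m)$. Condition (9) forces $\ell\ge4$, so $1\le K\le1/\mu\le e^{L/4}$.

Write $\sigma=\log(t/t_0)\in[0,L]$. Primes denote derivatives in $\sigma$, and dots denote derivatives in $t$.

### D.1 A Rotating Plane

Let $\varphi=e^{\sigma/2}(\cos\frac\sigma2,\sin\frac\sigma2)^T$ and $\psi=2\varphi'$, so that $\psi'=\psi-\varphi$. Let $W$ have columns $\psi,\varphi$. Then $WW^T$ has trace $3e^\sigma$ and determinant $e^{2\sigma}$, so $WW^T\succeq e^\sigma I/3$. Define
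$$\tau=\frac13\Big(\frac\sigma L+e^{\sigma-L}+1-e^{-\sigma/\ell}\Big),\qquad h=\frac{2-\tau}{4\sqrt L},\qquad
U_\pm=W\begin{pmatrix}1+\tau&0\\0&2(1+\tau\pm h)\end{pmatrix}W^T.$$
Here $0\le\tau\le1$ and $1/(3L)\le\tau'\le1$. Differentiation gives
$$U_\pm'=W\begin{pmatrix}2+2\tau+\tau'&\pm h\\\pm h&2\tau'\pm2h'\end{pmatrix}W^T.$$

Since $h^2\le\tau'$ and $|h'|\le\tau'/4$, the middle matrix of $U_\pm'$ dominates $\tau'I/2$ and has trace at most 8. The diagonal entries of the middle matrix of $U_\pm$ lie in $[1,5]$. Consequently,
$$U_\pm\succeq\frac{e^\sigma}3I,\qquad\operatorname{tr}U_\pm\le15e^\sigma,\qquad U_\pm'\succeq\frac{e^\sigma}{18L}I,\qquad\operatorname{tr}U_\pm'\le24e^\sigma.\tag{10}$$
The frame $W$ cancels in the following traces:
$$\operatorname{tr}U_\pm'(U_+^{-1}+U_-^{-1})\le16,\qquad
\operatorname{tr}(U_+'-U_-')(U_+^{-1}-U_-^{-1})=\frac{-4hh'}{(1+\tau)^2-h^2}\ge\frac{\tau'}{16L}.\tag{11}$$

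### D.2 The Prescribed Design Matrices

On $\mathbb R^{4m+1}$, with last basis vector $e_*$, define
$$\bar V_1(t)=w(U_+\oplus U_-)^{\oplus m}\oplus\big(w+2\mu\min\{t,T/K\}\big),$$
$$\bar V_2(t)=w(U_-\oplus U_+)^{\oplus m}\oplus\big(w+2\mu t\big).$$

**Lemma D.1.** *The following hold on $[t_0,T]$, with derivatives taken away from $t=T/K$.*

1. *$\dot{\bar V}_a\succeq0$, $\operatorname{tr}\dot{\bar V}_a\le1/3$, and $\dot{\bar V}_1+\dot{\bar V}_2\succeq2\mu I$.*
2. *$t\operatorname{tr}\dot{\bar V}_a(\bar V_a^{-1}-\bar V_b^{-1})\ge me^{-\sigma/\ell}/(96\ell L)$ and $t\operatorname{tr}\dot{\bar V}_a(\bar V_1^{-1}+\bar V_2^{-1})\le33m$.*
3. *$\bar V_a(t)\succeq\nu_tI$, where $\nu_t=we^{3\sigma/\ell}/55$. Also $\frac w3I\preceq\bar V_a(t_0)\preceq15wI$.*

*Proof.* Item 1 follows from (9) and (10).

For item 2, by (11) the planes contribute at least $m\tau'/(16L)$ to the first expression. The last coordinate contributes at least
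$$-Ke^{\sigma-L}\ge-3K\tau'=-m\tau'/(32L).$$
Now use $\tau'\ge e^{-\sigma/\ell}/(3\ell)$. The second expression is at most $32m+K+1$.

For item 3, the planes are covered by (10). Since $K\le e^{L/4}$, the last entry is at least
$$w\max\{1,\mu e^{3\sigma/4}\}\ge w(\mu e^{3\sigma/4})^{4/\ell}=we^{-4}e^{3\sigma/\ell}.$$
At time $t_0$ it lies in $[w,2w]$. ∎

### D.3 Following the Prescribed Matrices

Let $\eta_t=10^{-5}e^{-\sigma/\ell}/(\ell L)$. For a sufficiently large universal constant $C_*$, assume
$$t_0\ge C_*\,m\,\ell^2L^2\log\big(t_0/(\mu\delta)\big).\tag{12}$$
Then $\eta_t\nu_t$ is increasing in $t$ and is at least 2.

**Lemma D.2.** *Suppose that $\|V_{a,t_0}-\bar V_a(t_0)\|\le\eta_{t_0}\nu_{t_0}$ for both arms. There is a continuation in the unit ball, with conditional second moments at least $2\mu I$, such that with probability at least $1-\delta/2$,*
$$e_*^TV_{1,T}e_*\le4\mu T/K,\qquad V_{2,T}\succeq\mu TI,\qquad\kappa_T\ge K/16.$$

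*Proof.* Let $X_a=\bar V_a(t+1)-\bar V_a(t)$. In round $t+1$, draw a label uniformly from $\{0,1,2\}$. For label 0, present the zero vector. For label $a$, draw the context from Lemma A.2 with $X=3X_a$ and $Z=V_{a,t}^{-1}-V_{b,t}^{-1}$. By Lemma D.1, the context has norm at most one, and its conditional second moment is $X_1+X_2\succeq2\mu I$.

Let $A_{a,t}$ be the sum of $x_nx_n^T$ over the rounds $t_0<n\le t$ with label $a$. Its compensator is exactly $\bar V_a(t)-\bar V_a(t_0)$. Apply Lemma A.1 after normalizing by $\bar V_a(t)^{-1/2}$. The inequalities
$$-\eta_t\bar V_a(t)\preceq A_{a,t}-\bar V_a(t)+\bar V_a(t_0)\preceq\eta_t\bar V_a(t)\tag{13}$$
hold for both arms and all $t$, except with probability at most $4\mu^{-1}\sum_{t>t_0}e^{-\eta_t^2\nu_t/3}$.

The exponent equals $Ye^{\sigma/\ell}$, where $Y=ct_0/(m\ell^2L^2)$. By (12), $Y\ge2\ell$, so the exponent is at least $Y+2\sigma$. The failure probability is thus at most $4t_0e^{-Y}/\mu\le\delta/2$.

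Assume (13). We show by induction that each context with a nonzero label goes to the arm with that label. If this holds up to time $t$, then $V_{a,t}=V_{a,t_0}+A_{a,t}$. For $n\in[t,t+1]$, the initial error, the error in (13), and $\bar V_a(n)-\bar V_a(t)$ each lie between $\pm\eta_t\bar V_a(t)$. Since $\eta_t\le2\eta_n$,
$$(1-6\eta_n)\bar V_a(n)\preceq V_{a,t}\preceq(1+6\eta_n)\bar V_a(n).$$
The inverses therefore have relative error at most $12\eta_n$. Lemma D.1 gives, with $\sigma$ evaluated at $n$,
$$n\operatorname{tr}\dot{\bar V}_a(n)(V_{a,t}^{-1}-V_{b,t}^{-1})\ge\frac{me^{-\sigma/\ell}}{96\ell L}-396\,m\eta_n>0.$$
Integrating the trace over $n$ shows that $x^TZx=3\operatorname{tr}(X_aZ)>0$ for every context with label $a$. So arm $a$ is pulled, which completes the induction.

At time $T$ we have $\frac12\bar V_a(T)\preceq V_{a,T}\preceq\frac43\bar V_a(T)$. Also $w\le\mu T/K$ and $\bar V_2(T)\succeq2\mu TI$. These give the first two claims. For the third, test $\kappa_T$ at $e_*$ and use $e_*^TV_1^{-1}e_*\ge1/(e_*^TV_1e_*)$. ∎

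### D.4 Proof of Theorem 5.3

Take $m=\lfloor1/(3600\mu L)\rfloor$. For small $\mu L^2$, condition (9) holds and $K\ge c/(\mu L^2)$. By (7), the right side of (12) is at most $C_*\mu L^2t_0$, so (12) also holds.

In the burn-in rounds of arm $a$, present independent contexts in the unit ball with second moment $\bar V_a(t_0)/N$. This matrix has trace at most one and dominates $2\mu I$.

Apply Lemma A.1, normalized by $\bar V_a(t_0)^{-1/2}$, with $\eta=\eta_{t_0}/1650$ and $R=3/w$. By (12), with probability at least $1-\delta/2$, both burn-in sums are within $\eta_{t_0}\nu_{t_0}/2$ of their means. Adding $\lambda I$ costs at most the same amount. Lemma D.2 now gives the bound on $\kappa_T$.

At time $t_0$, the matrix $\bar V_1-\bar V_2$ lies between $\pm h(\bar V_1+\bar V_2)$, and $h\le1/(2\sqrt L)$. Thus $\|M_{t_0}\|\le(h+\eta_{t_0})/(1-\eta_{t_0})$, which gives $\kappa_{t_0}\le1+1/L$. ∎

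### D.5 Proof of Theorem 5.4(b)

Call the true horizon $T^\circ$, and put $L^\circ=\log T^\circ$. We use the device of Section 4.3 to produce the initial condition of Lemma D.2. Set
$$m=\Big\lfloor\frac{c_1}{\mu\ell^{3/2}L^\circ}\Big\rfloor,\qquad t_0=\Big\lceil\frac{c_2}{\mu^2m}\Big\rceil,\qquad P=\lceil C_3w\rceil,\qquad d=\Big\lfloor\frac1{64\mu}\Big\rfloor.$$
We choose $C_3$ large, then $c_2$ small, and then $c_1$ small. If $m<96L^\circ$, the claim follows from $\kappa\ge1$. Otherwise $\mu\le c_1$, so $\mu$ is as small as needed.

Call the first $4m+1$ coordinates the *core*, and the others *tags*. There are at least $d/2$ tags.

**A deposit.** The following script adds $2yy^T$ to arm $a$, for a short core vector $y$. Between deposits, each tag is decoupled from all other coordinates in both design matrices. Its two diagonal entries differ by an element of $[-1,1]\cap\frac14\mathbb Z$.

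1. Choose the tag $i$ whose entries have the least sum. If they differ, equalize them by presenting a multiple of $e_i$.
2. If $a=2$, present $e_i$. If $a=1$, present $\frac12e_i$ and then $e_i$. The entries now satisfy $v_b\ge v_a+\frac34$.
3. Present $\frac12e_i+y$ and then $\frac12e_i-y$.

In step 3, $x^TV_a^{-1}x\ge1/(4v_b-2)$ and $x^TV_b^{-1}x=1/(4v_b)+y^TV_b^{-1}y$. Both contexts go to arm $a$ provided that
$$y^TV_b^{-1}y<\frac1{8v_b^2}.\tag{14}$$
Their cross terms cancel, so the conditions on the tags are restored.

**The schedule.** Start with two uniformly random basis vectors. Then make $P$ passes. In each pass, for each arm $a$, make one deposit for each column $y$ of $(\bar V_a(t_0)/(2P))^{1/2}$. A pass has at most $50m$ scripted contexts, and all passes together add exactly $\bar V_a(t_0)$ to the core of arm $a$.

To satisfy A II, in each round present the next scripted context with probability $1/2$. Otherwise present a uniformly random basis vector other than the active $e_i$. These extra contexts add only diagonal terms and preserve the conditions on the tags.

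Every scripted context has $|x_i|\ge1/2$. A unit vector therefore either has norm at least $1/4$ outside coordinate $i$, or has inner product at least $1/5$ in absolute value with $x$. Hence the conditional second moment is at least $I/(32d)\succeq2\mu I$.

When the script ends, present uniformly random basis vectors until time $t_1=150mP+d$, which lies in $[t_0,CC_3t_0]$. If either high probability event below fails, present such vectors from then on.

**The deposits succeed.** The waiting times are geometric with mean 2. Except with probability $Ce^{-cd}$, the $k$th scripted context therefore arrives by time $3k+d$, for every $k$. After $p<P$ complete passes, the choice of tag gives $v_b\le C(1+\mu mp)$.

At that point both core blocks dominate $(1+pw/(3P))I$, and $\|y\|^2\le15w/(2P)$. Thus
$$y^TV_b^{-1}y\le\min\{8/C_3,\ 23/p\}.$$
If $\mu mp\le1$, then (14) holds by the choice of $C_3$. Otherwise it holds by the choice of $c_2$, because $p(\mu m)^2\le C_3c_2$.

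**The initial condition holds.** An extra context hits a given core coordinate with conditional probability at most $1/d$ per round. Also $t_1/d\ge\mu t_0\ge(c_2/c_1)\ell$. By Chernoff's inequality, with probability at least $7/8$ no core coordinate is hit more than $2t_1/d$ times.

The core block of $V_{a,t_1}$ then differs from $\bar V_a(t_0)$ in norm by at most
$$1+\frac{2t_1}d\le CC_3\,\mu mw\le\frac{CC_3c_1w}{\ell L^\circ}.\tag{15}$$
Shift the clock so that round $t_1$ is called $t_0$, and put $T=T^\circ-t_1+t_0$. Then $L^\circ/2\le L\le L^\circ$. For small $c_1$, the bound (15) is at most $\eta_{t_0}\nu_{t_0}$. Conditions (9) and (12) also hold with $\delta=1/4$, since $\log(4t_0/\mu)\le4\ell$.

Apply Lemma D.2 on the core, presenting a uniformly random tag vector for label 0. This maintains A II and leaves the core unaffected. With probability at least $1/2$, the final loss factor is at least $K/16\ge c/(\mu\ell^{3/2}(L^\circ)^2)$. ∎

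## E Simple Regret Analysis

### E.1 Proof of Corollary 5.6(a)

Fix $\mu$ and $L$ as in Section D.4, with $e^L$ an integer and $K\ge10^4$. Let $N$ be the burn-in prescribed in [DS] for confidence $\delta$, and let $\delta\to0$. Then $T=2Ne^L\to\infty$ and $\delta=e^{-\Theta(T)}$.

Use the process of Section D.4, with failure probability $1/2$. Draw each later context independently: it is $e_*$ with probability $1/2$, and a uniformly random basis vector otherwise. Assumption A II continues to hold.

Take $\mathcal N(0,\rho^2)$ noise and $\epsilon^2=\rho^2/(\mu\sqrt T)$. Consider the two instances $\theta_1=\pm\epsilon e_*$, $\theta_2=0$. The contexts and pulls have the same law under both. Conditional on contexts for which the conclusion of Lemma D.2 holds, the reward laws have Kullback–Leibler divergence at most
$$\frac{2\epsilon^2}{\rho^2}\,e_*^TV_{1,T}e_*\le\frac{8\sqrt T}K.$$
By the Bretagnolle–Huber inequality, the two conditional error probabilities of any test sum to at least $\frac12e^{-8\sqrt T/K}$. So for any exploitation rule, one of the two instances has
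$$\mathbb P\big(R(x_{T+1})\ge\epsilon\mid x_{T+1}=e_*\big)\ge\tfrac18e^{-8\sqrt T/K}.$$

On the other hand, $H\ge\epsilon$ and $C_2=O(\sqrt{\log T})$, so (3) gives $\beta^2\ge(1-o(1))\sqrt T/128$. The right side of (4) is therefore at most $e^{-(1-o(1))\sqrt T/128}$. Since $8/K<1/128$, assertion (4) fails for large $T$. ∎

### E.2 Proof of Corollary 5.6(b)

By Theorem 5.2 or Theorem 5.5, together with item 2 of Lemma C.1, we have with probability at least $1-\delta$ that
$$\kappa_{T-1}\le\tfrac98\qquad\text{and}\qquad V_{T-1}\succeq\big(2\lambda+\tfrac34\mu(T-1)\big)I.$$
In the coin-flip case, item 2 can serve as the first event of Section B.2, so no further probability is lost. By (3), for every $x\in\mathcal X$,
$$\big(s_{1,T-1}(x)+s_{2,T-1}(x)\big)^2\le\frac{32\alpha^2\kappa_{T-1}}{2\lambda+\frac34\mu(T-1)}\le\frac94H^2.$$

Intersect this event with the events of Theorem 4.1 for both arms. If $\Delta(x)<\epsilon$, either arm has regret below $\epsilon$.

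Otherwise $H\le\Delta(x)$. The best arm $a$ then satisfies $B_{a,T-1}(x)\le\frac32H-\Delta(x)\le\Delta(x)/2$. The other arm satisfies $B_{b,t}(x)\ge\Delta(x)$ at every time $t$. Hence the exploitation rule selects $a$. ∎
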